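\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\SUM}{\operatorname{SUM}}
\newcommand{\GAP}{\operatorname{GAP-TR}}

\title{Distributed Private Summation:\\ A Lowerbound from a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the cost of adding $n$ distributed bits under differential privacy. Beimel, Nissim, and Omri proved that an $\ell$-round protocol with a fixed communication pattern, which is $\eps$-differentially private against coalitions of size $t$ and sends at most $n(t+1)/4$ messages, has error $\Omega(\sqrt n/(\eps\ell\sqrt{\log\ell}))$. We give a short, self-contained proof of this theorem in its tight form: for $\eps\le1$ the error is $\Omega(\min\{n,\sqrt n/\eps\})$, whatever the number of rounds.

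Earlier proofs that avoid the dependence on $\ell$ go through anti-concentration or through information inequalities. Ours compares the probabilities of a single transcript under three input distributions, using the identity $(w-d)(w+d)=w^2-d^2$, and then applies the inequalities of Cauchy--Schwarz and Markov once each. It also gives the corresponding bounds for the gap threshold function and for the local model.
\end{abstract}

\paragraph{Keywords.} Differential privacy, Distributed protocols, Local model, Binary sum.

\section{Introduction}\label{sec:intro}

We revisit a basic question about computing on distributed private data. Each of $n$ parties holds a bit, and together they wish to estimate the sum of the bits while guaranteeing differential privacy~\cite{DMNS06} against any $t$ of them. Two solutions are well known. Randomized response~\cite{W65} takes about $2n$ messages and has error $O(\sqrt n/\eps)$. Secure evaluation of a noisy sum takes $O(nt)$ messages and has error $O(1/\eps)$.

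Beimel, Nissim, and Omri~\cite{BNO} asked whether the advantages of the two can be combined. Their main theorem~\cite[Theorem~5.2]{BNO} rules this out for protocols with few rounds. It states that for $0<\eps\le1$ there are $\delta,\gamma>0$ for which every $\ell$-round, fixed-communication, $(t,\eps)$-differentially private protocol with at most $n(t+1)/4$ messages has, on some input, error at least
\begin{equation}\label{eq:bno}
\frac{\delta\sqrt n}{\eps\,\ell\sqrt{\log\ell}}
\end{equation}
with probability at least $\gamma$. The purpose of this paper is to give a simple proof of that theorem.

\subsection{The Underlying Models}

We work in the two models of~\cite{BNO}. In the \emph{distributed model}, computationally unbounded, honest-but-curious parties talk over secure point-to-point channels, and privacy must hold against each coalition of at most $t$ parties. In the \emph{local model}, the parties talk only to an untrusted curator, and privacy must hold against the curator. In both we allow any number of rounds and messages of any length.

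\subsection{Our Results}

Let $0<\eps\le1$. We prove that a private protocol for the binary sum has, on some input and with probability at least $1/340$, an error of at least:
\begin{enumerate}
\item $\frac1{12}\min\{n,\sqrt n/\eps\}$ in the local model (Corollary~\ref{cor:local});
\item $\frac1{24}\min\{n,\sqrt n/\eps\}$ in the distributed model, if it has a fixed communication pattern and sends at most $n(t+1)/4$ messages (Theorem~\ref{thm:dist}).
\end{enumerate}
The second item implies~\eqref{eq:bno}; see Remark~\ref{rem:bno}. Up to constants, this error is attained by the better of randomized response and the constant output $n/2$. It was already known that the dependence on $\ell$ can be removed (see Section~\ref{sec:related}), so our contribution is the proof.

\subsection{Techniques}

Our starting point is two facts from~\cite{BNO}, both of which we reprove. The probability of a transcript $c$ is a product with one factor for each party. If a party has at most $t$ neighbors, then flipping its bit changes its factor by a ratio of at most $e^\eps$.

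Suppose that $m$ such parties hold $1$ independently with probability $s$, and let $P_s(c)$ be the resulting probability of $c$. As in~\cite{BNO}, we want to show that $P_0$ is hard to tell from $P_q$ for $q\approx1/(\eps\sqrt m)$. The ratio $P_q(c)/P_0(c)$ is a product of $m$ terms of the form $1\pm O(\eps q)$, and can be as large as $e^{\Omega(\sqrt m)}$. Most of the work in~\cite{BNO} goes into showing, one round at a time, that such transcripts are rare.

We avoid this by bringing in a third distribution, $P_{2q}$. Each factor is affine in $s$, so its deviations at $0$ and at $2q$ from its value at $q$ are opposite, and they cancel to first order when multiplied. The loss per party is now only $O(\eps^2q^2)=O(1/m)$, which gives
\begin{equation}\label{eq:key}
P_q(c)^2\le 2\,P_0(c)\,P_{2q}(c)\qquad\text{for \emph{every} transcript }c.
\end{equation}
There are no exceptional transcripts, and rounds play no role. After summing over $c$, all we need to know about $P_{2q}$ is that its total mass is $1$.

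\subsection{Related Work}\label{sec:related}

The proof in~\cite{BNO} simulates a distributed protocol by a local one, splits the latter into $\ell$ non-interactive protocols, applies Hoeffding's inequality to the log-likelihood ratio of each, and composes the results. We keep its hard pair of distributions, its use of the gap threshold function, and its treatment of parties with few neighbors. The four steps just listed are replaced by~\eqref{eq:key}.

The closest later work is that of Chan, Shi, and Song~\cite{CSS12}, who proved an $\Omega(\sqrt n)$ bound in both models for any number of rounds. They also treat approximate differential privacy, which we do not. Their approach takes random inputs, notes that the bits remain independent and unpredictable given the transcript, and applies an anti-concentration bound to their sum. See Vadhan~\cite{V17} for an exposition in the local model, and McGregor et al.~\cite{MMPRTV10} for a related two-party argument. This approach does not by itself give the factor $1/\eps$ in~\eqref{eq:bno}, because a sum of independent bits of known bias can be guessed to within $O(\sqrt n)$ without communicating. Bun, Nelson, and Stemmer~\cite{BNS18} obtain that factor for non-interactive local protocols by adding group privacy and a mutual information bound.

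The tight dependence on $\eps$ under arbitrary interaction is known from work on locally private inference. Duchi and Rogers~\cite{DR19} and Joseph, Mao, Neel, and Roth~\cite{JMNR19} build on the distributed data processing method of Braverman et al.~\cite{BGMNW16}, which rests on an inequality of Jayram~\cite{J09} for the Hellinger distance. Together with the simulation of~\cite{BNO}, their results yield the $\sqrt n/\eps$ rate in the distributed model. Barnes, Chen, and \"Ozg\"ur~\cite{BCO20} bound the Fisher information of the transcript, and derive bounds on the mean squared error from the van Trees inequality. These works apply to many problems other than the sum.

We use none of these results, although our argument has relatives among their tools. Inequality~\eqref{eq:key} can be read as a pointwise, finite-difference form of a Fisher information bound, or as an approximate version of the cut-and-paste identity of Bar-Yossef et al.~\cite{BJKS04}. Summing it by Cauchy--Schwarz is the usual way of bounding a Hellinger affinity. We are not aware of an earlier use of~\eqref{eq:key} itself.

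\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and the product formula. Section~\ref{sec:local} proves~\eqref{eq:key} and deduces the lowerbounds for protocols in which many parties protect their own bits, local protocols among them. Section~\ref{sec:dist} shows that distributed protocols with few messages are of this kind.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Throughout, $0<\eps\le1$ and $n\ge2$. For $\x\in\{0,1\}^n$ let $\SUM(\x)=\sum_i x_i$. For $\tau>0$, the \emph{gap threshold} function $\GAP_{0,\tau}(\x)$ equals $0$ if $\SUM(\x)=0$ and equals $1$ if $\SUM(\x)\ge\tau$. On other inputs both answers count as correct.

\subsection{Differentially Private Protocols}

A protocol is run in synchronous rounds by parties $p_1,\dots,p_n$. Party $p_i$ has a bit $x_i$ and coins $r_i$, and the coins of different parties are independent. An execution ends after finitely many rounds, with all parties producing the same output. Its \emph{transcript} lists every message with its round, sender, and recipient. Messages are finite strings, so there are countably many transcripts. We write $\Pr[c\mid\x]$ for the probability of transcript $c$ on input $\x$, and call $c$ \emph{possible} if this is positive for some $\x$.

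In a \emph{fixed-communication} protocol, each channel is used either in all executions or in none. Two parties joined by a used channel are \emph{neighbors}. As in~\cite{BNO}, a party with at most $t$ neighbors is called \emph{lonely}. The \emph{view} of a set of parties consists of their inputs, their coins, and the messages they receive. It also determines the messages they send.

\begin{definition}[\cite{BNO}]\label{def:dp}
A protocol is \emph{$(t,\eps)$-differentially private} if for every set $T$ of at most $t$ parties, every event $E$ determined by the view of $T$, and all inputs $\x,\x'$ that differ only in the bit of one party outside $T$,
\[
\Pr[E\mid\x]\le e^\eps\Pr[E\mid\x'].
\]
\end{definition}

In the \emph{local model} there is one more party, the curator, which has no input, is the sender or the recipient of every message, and announces the output. A local protocol is \emph{$\eps$-differentially private} if the condition above holds when $T$ consists of the curator alone.

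\subsection{Basic Observations}

Say that $(x_i,r_i)$ \emph{agrees} with a transcript $c$ if $p_i$, when run on $x_i,r_i$ and fed the messages addressed to it in $c$, sends in each round exactly the messages that $c$ attributes to it. Let $\alpha_i^c(x_i)$ be the probability, over $r_i$, that $(x_i,r_i)$ agrees with $c$. The following lemma is standard.

\begin{lemma}\label{lem:product}
For all $\x$ and $c$ we have $\Pr[c\mid\x]=\prod_i\alpha_i^c(x_i)$. Moreover, the output is a function of the transcript.
\end{lemma}

\begin{proof}
By induction on the rounds, an execution has transcript $c$ if and only if every pair $(x_i,r_i)$ agrees with $c$. These events are independent, which gives the formula.

Given two executions with transcript $c$, form a third by taking $(x_1,r_1)$ from the first and everything else from the second. It also has transcript $c$. In it, $p_1$ produces the output of the first execution and $p_2$ that of the second, so the two outputs are equal.
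\end{proof}

In the local model the product includes a factor for the curator, which does not depend on $\x$.

\section{Lowerbounds for Protocols with Locally Private Parties}\label{sec:local}

In this section we bound the error of any protocol in which many parties satisfy the following condition. It is the condition by which~\cite{BNO} characterizes privacy in the local model.

\begin{definition}\label{def:lp}
Party $p_i$ is \emph{$\eps$-locally private} in a protocol if for every possible transcript $c$,
\[
e^{-\eps}\alpha_i^c(0)\le\alpha_i^c(1)\le e^\eps\alpha_i^c(0).
\]
\end{definition}

\begin{notation}\label{not:q}
Fix a protocol and a set $L$ of $m\ge1$ parties that are $\eps$-locally private in it. For $s\in[0,1]$, let $P_s$ be the distribution of the transcript when each party in $L$ independently holds $1$ with probability $s$, and all other inputs are $0$. Set
\[
q=\frac13\min\Bigl\{1,\frac1{\eps\sqrt m}\Bigr\}
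\qquad\text{and}\qquad
\mu=mq=\frac13\min\Bigl\{m,\frac{\sqrt m}{\eps}\Bigr\}.
\]
Then $2q\le1$, \ $4\eps^2q^2\le\frac1{2m}$, and $\mu\ge\frac13$.
\end{notation}

\subsection{The Main Lemma}

We first show that an event which is unlikely under $P_0$ is also unlikely under $P_q$.

\begin{lemma}\label{lem:main}
For every set $D$ of transcripts, $P_q(D)^2\le2P_0(D)$.
\end{lemma}

\begin{proof}
Fix a possible transcript $c$. Put $w_i(s)=(1-s)\alpha_i^c(0)+s\,\alpha_i^c(1)$ for $p_i\in L$, and $w_i(s)=\alpha_i^c(0)$ for $p_i\notin L$. Averaging Lemma~\ref{lem:product} over the independent inputs gives $P_s(c)=\prod_i w_i(s)$.

Let $p_i\in L$, and let $d_i=\alpha_i^c(1)-\alpha_i^c(0)$ be the slope of $w_i$. By local privacy, and since $e^\eps-1\le2\eps$,
\[
|d_i|\le(e^\eps-1)\min\{\alpha_i^c(0),\alpha_i^c(1)\}\le2\eps\,w_i(q).
\]
As $w_i(0)=w_i(q)-qd_i$ and $w_i(2q)=w_i(q)+qd_i$, we get
\[
w_i(0)\,w_i(2q)=w_i(q)^2-q^2d_i^2\ \ge\ (1-4\eps^2q^2)\,w_i(q)^2\ \ge\ \Bigl(1-\frac1{2m}\Bigr)w_i(q)^2 .
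\]
For $p_i\notin L$ we have $w_i(0)\,w_i(2q)=w_i(q)^2$. Multiplying over all parties,
\[
P_0(c)\,P_{2q}(c)\ \ge\ \Bigl(1-\frac1{2m}\Bigr)^{m}P_q(c)^2\ \ge\ \frac12\,P_q(c)^2 .
\]
This is~\eqref{eq:key}, which holds trivially when $c$ is not possible. By Cauchy--Schwarz,
\[
P_q(D)\le\sum_{c\in D}\sqrt{2P_0(c)P_{2q}(c)}\le\sqrt{2P_0(D)P_{2q}(D)}\le\sqrt{2P_0(D)}.\qedhere
\]
\end{proof}

\subsection{Completing the Lowerbounds}

It remains to observe that the inputs underlying $P_q$ contain at least $\mu/2$ ones with constant probability.

\begin{theorem}\label{thm:lp}
Let $\Pi$ be a protocol in which $m\ge1$ parties are $\eps$-locally private, and let $\mu=\frac13\min\{m,\sqrt m/\eps\}$.
\begin{enumerate}
\item If $\Pi$ is a protocol for $\GAP_{0,\mu/2}$, then on some input it is wrong with probability at least $1/340$.
\item If $\Pi$ is a protocol for $\SUM$, then on some input it errs by at least $\mu/4$ with probability at least $1/340$.
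\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the sum of the inputs underlying $P_q$. It has mean $\mu$ and variance at most $\mu$. Markov's inequality for $(\mu+2-S)^2$ gives the one-sided Chebyshev bound
\begin{equation}\label{eq:markov}
\Pr[S<\mu/2]\le\frac{\mathbb{E}[(\mu+2-S)^2]}{(\mu/2+2)^2}\le\frac{\mu+4}{(\mu/2+2)^2}=\frac4{\mu+4}\le\frac{12}{13}.
\end{equation}

For the first item, let $\gamma$ be the largest probability of a wrong answer on any input, and let $D$ be the set of transcripts with output $1$. Then $P_0(D)\le\gamma$, and $P_q(D)\ge(1-\gamma)/13$ by~\eqref{eq:markov}. Lemma~\ref{lem:main} yields
\[
1-2\gamma\le(1-\gamma)^2\le 2\cdot13^2\,\gamma=338\gamma,
\]
so $\gamma\ge1/340$.

For the second item, replace the output by $1$ if it is at least $\mu/4$, and by $0$ otherwise. This gives a protocol for $\GAP_{0,\mu/2}$ with the same messages. It is wrong only when $\Pi$ errs by at least $\mu/4$, so the claim follows from the first item.
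\end{proof}

\begin{corollary}\label{cor:local}
Every $\eps$-differentially private local protocol for $\SUM$ errs, on some input, by at least $\frac1{12}\min\{n,\sqrt n/\eps\}$ with probability at least $1/340$.
\end{corollary}

\begin{proof}
Let $\Pr[c\mid\x]>0$. The curator's view determines the transcript, so flipping $x_i$ changes $\Pr[c\mid\x]$ by a ratio of at most $e^\eps$. Cancelling the other factors in Lemma~\ref{lem:product} shows that $p_i$ is $\eps$-locally private. Apply Theorem~\ref{thm:lp} with $m=n$.
\end{proof}

\section{Lowerbounds in the Distributed Model}\label{sec:dist}

We now apply Theorem~\ref{thm:lp} to the distributed protocol itself. The observation that makes this possible is due to~\cite{BNO}: the neighbors of a lonely party form an admissible coalition, and they see all of its communication.

\begin{lemma}\label{lem:lonely}
In a fixed-communication, $(t,\eps)$-differentially private protocol, every lonely party is $\eps$-locally private.
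\end{lemma}

\begin{proof}
Let $p_i$ be lonely and let $\Pr[c\mid\x]>0$. Let $E$ be the event that the messages sent and received by $p_i$ are exactly those listed in $c$. This event is determined by the view of the at most $t$ neighbors of $p_i$.

Keep the inputs of the other parties as in $\x$, and regard these parties as a single party. The event $E$ specifies one transcript of the resulting two-party protocol. By Lemma~\ref{lem:product}, its probability when $p_i$ holds $b$ is $\alpha_i^c(b)\cdot\beta$, where $\beta$ does not depend on $b$. Also $\beta>0$, because $\Pr[E\mid\x]\ge\Pr[c\mid\x]>0$. By Definition~\ref{def:dp}, $\alpha_i^c(0)\beta$ and $\alpha_i^c(1)\beta$ are within a factor of $e^\eps$ of each other. Dividing by $\beta$ proves the lemma.
\end{proof}

The main theorem follows by counting lonely parties.

\begin{theorem}\label{thm:dist}
Let $0<\eps\le1$, and let $\Pi$ be an $n$-party, fixed-communication, $(t,\eps)$-differentially private protocol for $\SUM$ that sends at most $n(t+1)/4$ messages, in any number of rounds. Then on some input, with probability at least $1/340$, the protocol errs by at least
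\[
\frac1{24}\min\Bigl\{n,\frac{\sqrt n}{\eps}\Bigr\}.
\]
\end{theorem}

\begin{proof}
At most $n(t+1)/4$ channels are used and each has two ends, so at most $n/2$ parties have $t+1$ or more neighbors. The remaining $m\ge n/2$ parties are $\eps$-locally private by Lemma~\ref{lem:lonely}. Apply Theorem~\ref{thm:lp}, noting that $\mu/4=\frac1{12}\min\{m,\sqrt m/\eps\}\ge\frac1{24}\min\{n,\sqrt n/\eps\}$.
\end{proof}

\begin{remark}\label{rem:bno}
Theorem~\ref{thm:dist} contains~\cite[Theorem~5.2]{BNO}. The expression~\eqref{eq:bno} is defined for $\ell\ge2$, and there $\ell\sqrt{\log\ell}\ge1$. For $n\ge1/\eps^2$ we thus obtain~\eqref{eq:bno} with the absolute constants $\delta=1/24$ and $\gamma=1/340$. The statement in~\cite{BNO} chooses the constants after $\eps$, and $\delta=\eps/24$ covers every $n$, since $\min\{n,\sqrt n/\eps\}\ge\sqrt n$. No absolute $\delta$ can cover all $n$ and $\eps$, because the silent protocol that outputs $n/2$ never errs by more than $n/2$.
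\end{remark}

\begin{remark}
The constant $1/340$ is small only because it also covers small $n$. Since $\mu\ge\sqrt m/3$, the bound $4/(\mu+4)$ in~\eqref{eq:markov} tends to $0$ as $m$ grows, uniformly in $\eps$. The proof of Theorem~\ref{thm:lp} then gives $(1-o(1))(1-\gamma)^2\le2\gamma$. Hence $1/340$ can be replaced by $1/4$ in Corollary~\ref{cor:local} and Theorem~\ref{thm:dist} once $n$ exceeds an absolute constant.
\end{remark}

\end{document}
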